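\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Def}{\overset{\mathrm{def}}{=}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\| #1\|}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Global Stability Threshold and Worst-Case Critical Exponent of the Optimal Velocity Follow-the-Leader Model in Traffic Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal velocity follow-the-leader model with the standard hyperbolic tangent function $V$, sensitivity $\alpha>0$ and singular coupling $\beta>0$. Initial gaps are positive and initial velocities lie in $[0,V(\infty))$. Let $\delta$ be the positive part of $\sup_{x>0}\{V'(x)-\beta/x^2-\alpha/2\}$, so that $\delta=0$ means linear string stability at every spacing. Using an explicit Hamiltonian, we prove that all solutions on all ring roads converge to uniform flow if and only if $\delta=0$. For $\alpha\ge\alpha_0>0$, we then prove that the largest long-time root mean square relative velocity, over all rings and initial data, is comparable to $\delta^{3/2}/(\beta+\sqrt\delta)$. The constants depend only on $\alpha_0$, and in particular not on the number of vehicles. The same worst-case law holds for the average along an infinite platoon whose leader has a Lipschitz velocity in a compact subset of $[1/100,V(\infty))$. Measured in this way, the onset of stop-and-go traffic at fixed $\beta$ is continuous, with exponent $3/2$.
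\end{abstract}

\section{Introduction and Related Works}
Cruise controllers and car-following laws are commonly tuned by a linear test: small disturbances of uniform flow must not grow from one vehicle to the next. Actual disturbances can be large and can bring vehicles close to collision. This raises two questions. Does passing the linear test exclude sustained oscillations of any size? If the test is narrowly failed, how strong can the oscillations become in a very long line of vehicles?

We answer both questions for the Optimal Velocity Follow-the-Leader (OVFL) model, which combines the Optimal Velocity (OV) law of \cite{bando} with the singular interaction of \cite{gazis}. Its stability on a ring has been studied by linearization in \cite{cui,giammarino,hayat}, and collision avoidance in \cite{sowers,gong}. Nick Zinat Matin and Delle Monache \cite{source} analyzed the boundary layer at collision for two followers behind a leader of constant velocity. Their Hamiltonian applies only to the first follower, and they asked for a broader one that would explain stability. Cao, Gong and Keimer \cite{cao} have since obtained gap bounds for all times and any number of followers. Under restrictions on the parameters, they also proved global exponential convergence behind a leader of constant velocity. Induction along the platoon is available in that setting, but not on a ring. For specially designed nonlinear controllers, sufficient conditions for global stability on a ring are given in \cite{karafyllis}.

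In the unstable regime, Hopf bifurcations of the OV model on a ring are analyzed in \cite{gasser}, and large waves for steep OV functions are constructed in \cite{ikeda}. Near the threshold, Komatsu and Sasa \cite{komatsu} formally reduced the OV model to a perturbed modified Korteweg--de Vries (mKdV) equation. Kurtze \cite{kurtze} observed that in general models the most unstable spacing need not be an inflection point of $V$, and that the formal reduction then leads to KdV. These works describe particular solutions or small perturbations. To our knowledge, no sharp bound was known that holds for all solutions and all numbers of vehicles.

\textbf{Focus and Contribution.} We work with the function $V$ of \cite{source} and the solutions specified in Section \ref{S:model}. Let $\delta\ge0$ be the amount by which the linear test fails at the worst spacing. Theorem \ref{T:stable} shows that $\delta=0$ is equivalent to global convergence on every ring, and also to $L^2$ string stability with gain one for large disturbances. The proof supplies a Hamiltonian of the kind requested in \cite{source}. Our main result, Theorem \ref{T:main}, shows that for $\alpha\ge\alpha_0$ the worst long-time root mean square relative velocity is
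\[
\frac{\delta^{3/2}}{\beta+\sqrt\delta},
\]
up to factors that depend only on $\alpha_0$. For $\beta\le\sqrt\delta$ this has the order $\delta$ suggested by the mKdV scaling. At fixed $\beta>0$ it has the smaller order $\delta^{3/2}$. Hence the term that prevents collisions also changes the critical exponent.

Several ingredients come from elsewhere. The variable $w_n$ below is that of \cite{aw}, and the integration behind $g_n$ is used in \cite{cao}. The Hamiltonian was suggested by the Zames--Falb inequality for monotone nonlinearities \cite{zames}. The cubic estimate is a discrete and localized form of the modified K\'arm\'an--Howarth--Monin identity of Goldman, Josien and Otto \cite{gjo}; see also \cite{golse}. The lower bound is a Lyapunov--Schmidt reduction in a long-wave scaling; related waves of a perturbed KdV equation appear in \cite{ercolani}.

Section \ref{S:model} sets up the model. Section \ref{S:two} treats the boundary layer, the Hamiltonian and the stable regime. Section \ref{S:beyond} proves the main result.

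\section{Mathematical Model}\label{S:model}
Vehicle $n$ has velocity $y_n$ and follows vehicle $n-1$ at a gap $\xi_n$. The relative velocity is $\zeta_n\Def y_{n-1}-y_n$. For $\alpha,\beta>0$, the OVFL dynamics are
\begin{equation}\label{E:model}
\dot\xi_n=\zeta_n,\qquad \dot y_n=\alpha\{V(\xi_n)-y_n\}+\beta\frac{\zeta_n}{\xi_n^2},\qquad V(x)\Def\tanh(x-2)+\tanh2 .
\end{equation}
Thus $V(0)=0$, $0<V'\le1$ and $V_\infty\Def V(\infty)<1.97$. We always assume $\xi_n(0)>0$ and $y_n(0)\in[0,V_\infty)$. A \emph{solution} is of one of the following two kinds.
\begin{itemize}
\item A \emph{ring solution} is $N$-periodic in $n$ for some $N\ge2$. The length $L=\sum_{n=1}^N\xi_n$ is conserved, and the uniform flow is $\xi_n=L/N$, $y_n=V(L/N)$.
\item An \emph{open-road solution} satisfies \eqref{E:model} for all $n\ge1$. The velocity $y_0$ of the leader is any Lipschitz function with $\inf y_0\ge1/100$ and $\sup y_0<V_\infty$.
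\end{itemize}
We measure the oscillations of a solution by its \emph{intensity} $\cI\ge0$, given by
\begin{equation}\label{E:intensity}
\cI^2\Def\limsup_{J\to\infty}\,\limsup_{T\to\infty}\frac1{JT}\sum_{n=1}^J\int_0^T\zeta_n(t)^2\,dt .
\end{equation}
On a ring this is the same as taking $J=N$. Put
\[
W(x)\Def V(x)+\frac\beta x,\quad G(x)\Def\alpha x-W(x),\quad w_n\Def y_n+\frac\beta{\xi_n},\quad g_n\Def\alpha\xi_n-w_n .
\]
Given the first equation of \eqref{E:model}, the second is equivalent to either of
\begin{equation}\label{E:wg}
\dot w_n=\alpha\{V(\xi_n)-y_n\}=\alpha\{W(\xi_n)-w_n\},\qquad \dot g_n=\alpha\{y_{n-1}-V(\xi_n)\}.
\end{equation}
The stability margin and its largest deficit are
\begin{equation}\label{E:margin}
m(x)\Def\frac\alpha2+\frac\beta{x^2}-V'(x)=G'(x)-\frac\alpha2,\qquad \delta\Def\max\Big\{0,\,-\inf_{x>0}m(x)\Big\}.
\end{equation}
To interpret them, linearize one follower at the spacing $\bar x$. The result is a stable linear system. Its frequency response from $y_{n-1}$ to $y_n$ is $P/Q$, where
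\begin{equation}\label{E:PQ}
P(\omega)=\alpha V'(\bar x)+\frac{i\omega\beta}{\bar x^2},\quad Q(\omega)=P(\omega)+i\omega(\alpha+i\omega),\quad |Q|^2-|P|^2=\omega^2\{\omega^2+2\alpha m(\bar x)\}.
\end{equation}
Therefore $\delta=0$ is the usual linear string stability condition, imposed at every spacing.

\section{Dynamics of Consecutive Vehicles}\label{S:two}
\subsection{Boundedness of Solutions and the Boundary Layer}
We will use the inequality
\begin{equation}\label{E:chord}
\min\Big\{V_\infty,\ \frac{\alpha}{\alpha-\lambda}\big(V(x)-V(a)\big)\Big\}\le\lambda(x-a)+\beta\Big(\frac1a-\frac1x\Big),\qquad x\ge a>0,
\end{equation}
in two cases.
\begin{itemize}
\item It holds for $\lambda=0$ and $a\le\min\{1,\beta/4\}$, where it reads $W(x)\le W(a)$. Indeed, the right side is at least $\beta(x-a)/(2a^2)\ge x-a$ for $x\le2a$, and at least $\beta/(2a)\ge2$ for $x\ge2a$.
\item It holds for $\lambda=1$, $\alpha\ge1.98$ and $a\le1/50$. For $x\ge2$ we have $x-a>V_\infty$. For $x\le2$, convexity gives $V(x)-V(a)\le\frac{0.97}{1.98}(x-a)$, while $\frac\alpha{\alpha-1}\le\frac{1.98}{0.98}$.
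\end{itemize}
Set $a_0\Def1/200$. On the open road, the next lemma is essentially contained in \cite{cao}.

\begin{lemma}\label{L:bounded}
Every solution exists for all $t\ge0$. For each $n$ we have $0\le y_n<V_\infty$ and $\liminf_{t\to\infty}y_n>0$, and $\xi_n$ stays in a compact subset of $(0,\infty)$.
\end{lemma}
\begin{proof}
Consider the $N$ vehicles of the ring, or the first $N$ followers. While the gaps are positive, the acceleration points strictly into $[0,V_\infty]^N$ on the boundary of this cube. Hence $0<y_n<V_\infty$ for $t>0$. Then $\dot w_n$ and $\dot\xi_n$ are bounded, so the solution is global.

Choose $a\le\min\{a_0,\beta/4\}$ so small that $y_n\ge V(a)$ and $w_n\le W(a)$ for $1\le n\le N$ at time $1$. These inequalities imply $\xi_n\ge a$. On the face $y_n=V(a)$ of the set they define, $\dot y_n\ge0$. On the face $w_n=W(a)$, \eqref{E:wg} and \eqref{E:chord} give $\dot w_n\le0$. By Nagumo's theorem the set is forward invariant, which proves the lower bounds.

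On a ring, $\xi_n\le L$. On the open road, suppose inductively that $\sup y_{n-1}<V_\infty$. Since $\alpha\xi_n>g_n$, \eqref{E:wg} gives $\dot g_n<0$ whenever $g_n$ is large. Hence $g_n$ and $\xi_n=(g_n+w_n)/\alpha$ are bounded above. By \eqref{E:model}, $\sup y_n\le\max\{y_n(0),\sup y_{n-1},V(\sup\xi_n)\}<V_\infty$, which closes the induction.
\end{proof}

Near the threshold, we need an eventual gap bound that is independent of $n$, of the initial data and of $\beta$.

\begin{lemma}\label{L:layer}
Let $\delta\le1/200$. Unless the solution is a ring solution converging to uniform flow,
\[
\liminf_{t\to\infty}\xi_n(t)\ge a_0,\qquad \liminf_{t\to\infty}g_n(t)\ge G(a_0)\qquad\text{for every }n\ge1.
\]
\end{lemma}
\begin{proof}
If $\beta\ge1/50$, put $\lambda=0$. Otherwise $\delta\ge-m(2)=1-\beta/4-\alpha/2$ gives $\alpha\ge1.98$, and we put $\lambda=1$. In both cases \eqref{E:chord} holds for all $a\le a_0$.

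Take $N$ as in the previous proof. Let $\Omega$ be the compact set of limit points of $(y_0,\xi_1,y_1,\dots,\xi_N,y_N)$ as $t\to\infty$. By the Arzel\`a--Ascoli theorem, each point of $\Omega$ lies on a trajectory of \eqref{E:model} that stays in $\Omega$ for all $t\in\RR$. Consequently, a smooth function of $(\xi_n,y_n)$ has zero time derivative wherever it attains an extremum over $\Omega$.

Let $\underline y>0$ be the minimum of $y_1,\dots,y_N$ over $\Omega$, and let $a\Def\min\{a_0,V^{-1}(\underline y)\}$. All velocities on $\Omega$, including $y_0$, are at least $V(a)$. At a maximum point of $w_n-\lambda\xi_n$ we have
\[
\alpha\{V(\xi_n)-V(a)\}=(\alpha-\lambda)\{y_n-V(a)\}+\lambda\{y_{n-1}-V(a)\}\ge(\alpha-\lambda)\{y_n-V(a)\}\ge0 .
\]
At this point, therefore, $\xi_n\ge a$, and $y_n-V(a)$ is at most the left side of \eqref{E:chord} with $x=\xi_n$. It follows that
\begin{equation}\label{E:barrier}
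w_n-\lambda\xi_n\le W(a)-\lambda a\qquad\text{on }\Omega .
\end{equation}
Since $y_n\ge V(a)$ and $\beta/x-\lambda x$ is strictly decreasing, $\xi_n\ge a$ on all of $\Omega$. Then $g_n=(\alpha-\lambda)\xi_n-(w_n-\lambda\xi_n)\ge G(a)$ on $\Omega$. If $a=a_0$, we are done.

If $a<a_0$, choose $n$ and a point of $\Omega$ with $y_n=V(a)$. There $\dot y_n=0$, and both terms of $\dot y_n$ in \eqref{E:model} are nonnegative. Hence $\xi_n=a$ and $y_{n-1}=V(a)$, and we can repeat the argument for vehicle $n-1$. On the open road we reach $y_0=V(a)<1/100$, which is impossible. On a ring we obtain $L=Na$. Then $\xi_n=a$ throughout $\Omega$ for every $n$, and \eqref{E:barrier} gives $y_n=V(a)$. The solution thus converges to uniform flow.
\end{proof}

\subsection{A Hamiltonian for Every Vehicle}
Suppose that $\delta<\alpha/2$. Then $G'\ge\alpha/2-\delta>0$, and $G(0+)=-\infty$ because of the singularity. Hence $G$ is a diffeomorphism from $(0,\infty)$ onto $\RR$. Define an auxiliary gap $\sigma_n$ and three related quantities by
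\[
\sigma_n\Def G^{-1}(g_n),\qquad d_n\Def\xi_n-\sigma_n,\qquad \mu_n\Def\int_{\sigma_n}^{\xi_n}m(x)\,dx,\qquad q_n\Def\zeta_n+\alpha d_n .
\]
By \eqref{E:margin},
\begin{equation}\label{E:e}
y_n-V(\xi_n)=G(\xi_n)-G(\sigma_n)=\frac\alpha2d_n+\mu_n .
\end{equation}
In particular $d_n$, $\mu_n$ and $q_n$ are bounded uniformly in $n$ and $t$. For $\bar x>0$ and $\bar v=V(\bar x)$, set
\begin{equation}\label{E:H}
H_n\Def\int_{\bar x}^{\xi_n}\{V(x)-\bar v\}\,dx+\int_{\sigma_n}^{\xi_n}\{G(x)-G(\sigma_n)\}\,dx .
\end{equation}
This is a nonnegative function of $(\xi_n,y_n)$ which vanishes only at $(\bar x,\bar v)$. The first term is the potential of \cite{source} divided by $\alpha$. The second takes the place of the kinetic energy.

\begin{lemma}\label{L:identity}
If $\delta<\alpha/2$, every solution satisfies
\begin{equation}\label{E:identity}
\dot H_n=\tfrac12(y_{n-1}-\bar v)^2-\tfrac12(y_n-\bar v)^2-\tfrac12q_n^2-\alpha d_n\mu_n .
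\end{equation}
\end{lemma}
\begin{proof}
By \eqref{E:wg} and \eqref{E:e}, $\dot g_n=\alpha(\zeta_n+\frac\alpha2d_n+\mu_n)$. Therefore
\begin{align*}
\dot H_n&=\{V(\xi_n)-\bar v+G(\xi_n)-G(\sigma_n)\}\zeta_n-d_n\dot g_n\\
&=(y_n-\bar v)\zeta_n-\alpha d_n\zeta_n-\tfrac12\alpha^2d_n^2-\alpha d_n\mu_n .
\end{align*}
Now substitute $(y_n-\bar v)\zeta_n=\frac12(y_{n-1}-\bar v)^2-\frac12(y_n-\bar v)^2-\frac12\zeta_n^2$.
\end{proof}

\subsection{The Parameters That Stabilize Every Ring}
The product $d_n\mu_n$ equals $d_n^2$ times an average of the linear margin $m$. For this reason the Hamiltonian gives the exact threshold.

\begin{theorem}\label{T:stable}
For $\alpha,\beta>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\delta=0$, that is, $V'(x)\le\alpha/2+\beta/x^2$ for all $x>0$.
\item[(ii)] For every $N$ and $L$, every ring solution converges to uniform flow.
\item[(iii)] For every $\bar v\in(0,V_\infty)$ and every open-road solution whose followers start at $(V^{-1}(\bar v),\bar v)$,
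\[
\int_0^T(y_n-\bar v)^2\,dt\le\int_0^T(y_{n-1}-\bar v)^2\,dt,\qquad n\ge1,\ T>0 .
\]
\end{enumerate}
When they hold, uniform flow on each ring is Lyapunov stable, and the inequality in (iii) holds for all initial data after adding $2H_n(0)$ to its right side.
\end{theorem}
\begin{proof}
Assume (i). The function $m$ is analytic, nonnegative and not identically zero. Hence $d_n\mu_n\ge0$, with equality only if $d_n=0$. Integrating \eqref{E:identity} gives (iii) and its extension.

On a ring, take $\bar x=L/N$ and sum \eqref{E:identity} over $n$. The first two terms telescope, so $\sum_nH_n$ is nonincreasing. This proves Lyapunov stability. By Lemma \ref{L:bounded} and LaSalle's principle, $q_n=d_n=0$ on the limit set of any solution. There $\zeta_n=0$ and, by \eqref{E:e}, $y_n=V(\xi_n)$. All gaps are then equal, which proves (ii).

Now let $\delta>0$. Since $m$ decreases on $(0,2]$, there is $\bar x\ge2$ with $m(\bar x)<0$. By \eqref{E:PQ}, $|P/Q|>1$ at some $\omega>0$. For a sufficiently large $T$, the linear response to $\sin\omega t$ thus has a larger $L^2(0,T)$ norm than the input. By differentiable dependence on parameters, (iii) fails for $y_0=V(\bar x)+\tau\sin\omega t$ with small $\tau>0$. The periodic solution of Theorem \ref{T:main}(b), whose construction does not use the present theorem, violates (ii).
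\end{proof}

\section{Dynamics Beyond the Stability Threshold}\label{S:beyond}
We now state the main result.

\begin{theorem}\label{T:main}
For every $\alpha_0>0$ there is a constant $C_*\ge1$ such that the following hold for all $\alpha\ge\alpha_0$ and $\beta>0$.
\begin{enumerate}
\item[(a)] Every ring solution and every open-road solution of \eqref{E:model} satisfies
\[
\cI\le C_*\frac{\delta^{3/2}}{\beta+\sqrt\delta}.
\]
\item[(b)] If $\delta>0$, there is a time-periodic ring solution with $N\le C_*\delta^{-1/2}$, which is also an open-road solution, such that
\[
\cI\ge \frac1{C_*}\,\frac{\delta^{3/2}}{\beta+\sqrt\delta}.
\]
\end{enumerate}
\end{theorem}

In particular, fix $0<\beta<\max_{x>0}x^2V'(x)$ and put $\alpha_c\Def2\max W'>0$. The supremum of $\cI$ over all solutions is zero for $\alpha\ge\alpha_c$, and is comparable to $(\alpha_c-\alpha)^{3/2}$ as $\alpha\nearrow\alpha_c$.

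The proof requires some preparation. We first show that relative velocities persist for times of order $\delta^{-1/2}$. We then show that the curvature of $V$ limits how far the gaps can move in such a time. From here on $\eps\Def\sqrt\delta$, and the positive constants $c$, $C$ and those implicit in $O(\cdot)$ depend only on $\alpha_0$.

\subsection{The Most Unstable Spacing}
\begin{lemma}\label{L:geometry}
Let $\alpha\ge\alpha_0$ and $\delta>0$. Then $\alpha<2$, $\delta<1$ and $\beta\le C$. The function $m$ has a unique minimizer $x_c$, and $c\beta\le x_c-2\le C\beta$. With $\ell(x)\Def\min\{1,|x-x_c|\}$,
\begin{equation}\label{E:geometry}
m(x)\ge c\,\ell(x)^2-\delta\quad(x>0),\qquad |m(x)|\le\delta+C\ell(x)^2\quad(x\ge a_0/2).
\end{equation}
\end{lemma}
\begin{proof}
The first two bounds follow from $V'\le1$. We have
\[
m'(x)=\frac{2\{B(x)-\beta\}}{x^3},\qquad B(x)\Def-\tfrac12x^3V''(x)=x^3\sech^2(x-2)\tanh(x-2).
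\]
Here $B\le0$ on $(0,2]$, $B(2)=B(\infty)=0$, $B'(2)=8$, and $(\log B)''<0$ on $(2,\infty)$. Hence there is $x_B$ with $B'>0$ on $[2,x_B)$ and $B'<0$ on $(x_B,\infty)$.

Since $\delta>0$, we have $\beta<\beta_1\Def\max_{x>0}x^2\{V'(x)-\alpha_0/2\}$. Moreover $\beta_1<B(x_B)$. Otherwise $V'(x)-\beta_1/x^2$ would be nondecreasing with limit $0$, whereas it takes the value $\alpha_0/2$. The root $x_c\in(2,x_B)$ of $B=\beta$ therefore lies in a compact subset of $[2,x_B)$ that depends only on $\alpha_0$. Thus $c\le B'\le C$ on $[2-r_0,x_c+r_0]$ for some $r_0=r_0(\alpha_0)\in(0,1)$. This gives the bounds on $x_c-2$, and also $m(x)-m(x_c)\ge c(x-x_c)^2$ for $|x-x_c|\le r_0$.

The function $m$ decreases up to $x_c$, increases up to the second root of $B=\beta$, and then decreases to $\alpha/2$. Hence $m(x_c)=-\delta$, and $m(x)+\delta\ge\min\{cr_0^2,\alpha_0/2\}$ for $|x-x_c|\ge r_0$. The last bound in \eqref{E:geometry} holds because $m'(x_c)=0$ and $|m|+|m''|\le C$ on $[a_0/2,\infty)$.
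\end{proof}

\subsection{Averaging the Hamiltonian}
Fix a solution. A ring solution that converges to uniform flow has $\cI=0$, so we exclude this case. Take integers $J_i\to\infty$ and, for each $i$, times $T_{ij}\to\infty$ that realize the upper limits in \eqref{E:intensity}. For a family $f=(f_n)$ of continuous functions with $\sup_n\limsup_{t\to\infty}|f_n(t)|<\infty$, define
\[
\av f\Def\lim_i\lim_j\frac1{J_iT_{ij}}\sum_{n=1}^{J_i}\int_0^{T_{ij}}f_n(t)\,dt,\qquad \norm f\Def\av{|f|^2}^{1/2},
\]
where both limits are taken along a fixed free ultrafilter. We omit the index $n$ and write $f^h(t)\Def f(t+h)$. Thus $\norm\zeta=\cI$.

The mean $\av\cdot$ is linear and positive with $\av1=1$, so the inequalities of H\"older and Minkowski apply. It does not depend on the values of any $f_n$ on a bounded time interval. It is invariant under $f\mapsto f^h$ and under a shift of $n$, and $\av{\dot f}=0$ if each $f_n$ is bounded. Averaging \eqref{E:identity}, we obtain for $\delta<\alpha/2$
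\begin{equation}\label{E:balance}
\tfrac12\norm q^2+\alpha\av{d\mu}=0 .
\end{equation}

Until the proof of Theorem \ref{T:main}(a), we assume
\begin{equation}\label{E:small}
0<\delta\le\min\{1/200,\ \alpha_0/8\}.
\end{equation}
By Lemma \ref{L:layer}, for each $n$ we have $\xi_n,\sigma_n\ge a_0/2$ at all large times. At such times the integrands of the parameter integrals below are Lipschitz in the parameter, uniformly in $n$. Approximation by Riemann sums therefore shows that these integrals commute with $\av\cdot$ and obey Minkowski's inequality.

\begin{lemma}\label{L:slow}
Let $\eta_n\Def\frac12(y_{n-1}+y_n)-V(\xi_n)$. Under \eqref{E:small}, for all $h\in\RR$,
\[
\norm{\ell(\xi)\zeta}+\norm\eta\le C\eps\cI,\qquad \norm{\zeta^h-\zeta}\le C\eps(1+|h|)\cI .
\]
\end{lemma}
\begin{proof}
Put $\Lambda\Def\max\{\ell(\xi),\ell(\sigma)\}$. Consider the segment between $\sigma$ and $\xi$, and its endpoint farthest from $x_c$. On the quarter of the segment adjacent to this endpoint, $\ell\ge\Lambda/2$. On the whole segment, $\ell\le\Lambda$. So \eqref{E:geometry} gives, at large times,
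\[
d\mu\ge(c\Lambda^2-\delta)d^2,\qquad |\mu|\le(\delta+C\Lambda^2)|d| .
\]
By \eqref{E:balance}, $\frac12\norm q^2+c\norm{\Lambda d}^2\le\alpha\delta\norm d^2$. In particular $\norm q\le\frac\alpha2\norm d$. Since $\alpha d=q-\zeta$, this gives $\norm d\le2\cI/\alpha$. Hence
\[
\norm q+\norm{\Lambda d}+\norm{\Lambda\zeta}+\norm\mu\le C\eps\cI .
\]
By \eqref{E:e}, $\eta=q/2+\mu$, and the first assertion follows.

Next, $G'(\sigma)\dot\sigma=\dot g=\alpha(\zeta/2+\eta)$. Together with $G'=\alpha/2+m$, this yields
\[
\dot d=\frac{m(\sigma)\zeta-\alpha\eta}{G'(\sigma)} .
\]
We have $G'\ge c$ and $|m(\sigma)|\le\delta+C\Lambda^2$, so $\norm{\dot d}\le C\eps\cI$. Finally $\norm{\zeta^h-\zeta}\le2\norm q+\alpha|h|\norm{\dot d}$.
\end{proof}

Suppose that $F'$ is Lipschitz, $|F'(x_c)|\le1$ and $|F'-F'(x_c)|\le C_F\ell$. The identity
\[
F(\xi^h)-F(\xi)-hF'(x_c)\zeta=\int_0^h\big[\{F'(\xi^\tau)-F'(x_c)\}\zeta^\tau+F'(x_c)(\zeta^\tau-\zeta)\big]d\tau
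\]
and Lemma \ref{L:slow} give
\begin{equation}\label{E:increment}
\norm{F(\xi^h)-F(\xi)-hF'(x_c)\zeta}\le C\eps|h|(C_F+1+|h|)\cI .
\end{equation}
For $0<r\le1$, define
\[
\psi_r(x)\Def\max\{0,\,1-|x-x_c|/r\},\qquad F_r(x)\Def\int_0^x\psi_r\in[0,r].
\]
Then $F_r'(x_c)=1$, and \eqref{E:increment} applies with $C_F=1/r$. Hence there is $K=K(\alpha_0)\ge1$ such that, with $h_*\Def1/(K\eps)$,
\begin{equation}\label{E:persist}
h_*\cI\le2\norm{F_r(\xi^{h_*})-F_r(\xi)}\qquad\text{whenever }K\eps\le r\le1 .
\end{equation}
Indeed, in this range $\eps(1/r+1+h_*)\le3/K$, so the right side of \eqref{E:increment} is at most $h_*\cI/2$ for large $K$.

\subsection{A Cubic Estimate and the Upper Bound}
The follow-the-leader term moves $x_c$ away from the inflection point $2$ of $V$. The next result uses the resulting concavity of $V$ near $x_c$.

\begin{proposition}\label{P:cubic}
Assume \eqref{E:small} and let $r\Def\min\{1,(x_c-2)/2\}$. Then, for all $h>0$,
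\[
\beta\,\av{|F_r(\xi^h)-F_r(\xi)|^3}\le C\eps h\,\cI^2 .
\]
\end{proposition}
\begin{proof}
Write $\psi=\psi_r$, $F=F_r$ and $U(x)\Def\int_0^x\psi V'$. On the support of $\psi$, Lemma \ref{L:geometry} gives $V'\ge c$ and $V''\le-c\beta$. Define $\chi$ by $\chi\circ V=U$, and extend it by constants to $\RR$. Then $0\le\chi\le r$, $\chi'\circ V=\psi$, and $\chi'$ has Lipschitz constant at most $C/r$. The function
\[
\phi(v,v')\Def\tfrac12\{\chi(v)-\chi(v')\}\,|\chi(v)-\chi(v')|
\]
has gradient $|\chi(v)-\chi(v')|\,(\chi'(v),-\chi'(v'))$. This gradient has Lipschitz constant at most $C$, independently of $r$.

\emph{Step 1: invariance under a shift of the vehicle index.} Fix $h$, and put
\[
X\Def(V(\xi^h),V(\xi)),\qquad R\Def(\zeta^h,\zeta),\qquad \Phi\Def\nabla\phi(X),\qquad \Gamma(h)\Def\av{\Phi\cdot R}.
\]
We claim that
\begin{equation}\label{E:Gamma}
|\Gamma(h)|\le C\eps\cI^2\qquad\text{for all }h .
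\end{equation}
The pairs $(y_{n-1}^h,y_{n-1})$ and $(y_n^h,y_n)$ equal $X+(\eta^h,\eta)\pm R/2$, and $\phi$ has the same mean on both. Hence
\[
\int_{-1/2}^{1/2}\av{\nabla\phi\big(X+(\eta^h,\eta)+\tau R\big)\cdot R}\,d\tau=0 .
\]
Let $k_c\Def V'(x_c)\in[\alpha_0/2,1]$. By \eqref{E:increment} applied to $V$, we have $\norm{X^{\tau/k_c}-X-\tau R}\le C\eps\cI$ for $|\tau|\le1/2$. Also $\norm\eta\le C\eps\cI$ and $\norm R=\sqrt2\,\cI$. The Lipschitz bound on $\nabla\phi$ thus gives
\[
\Big|\int_0^{1/2}\av{(\Phi^{\tau/k_c}+\Phi^{-\tau/k_c})\cdot R}\,d\tau\Big|\le C\eps\cI^2 .
\]
By invariance under time shifts,
\[
\av{(\Phi^u+\Phi^{-u})\cdot R}=2\Gamma(h)-\av{(\Phi^u-\Phi)\cdot(R^u-R)} .
\]
For $|u|\le1/\alpha_0$ we have $\norm{\Phi^u-\Phi}\le C\norm{X^u-X}\le C\cI$, and Lemma \ref{L:slow} gives $\norm{R^u-R}\le C\eps\cI$. This proves \eqref{E:Gamma}.

\emph{Step 2: integration in $h$.} Explicitly,
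\[
\Gamma(h)=\av{|U(\xi^h)-U(\xi)|\,\{\psi(\xi^h)\zeta^h-\psi(\xi)\zeta\}} .
\]
Let $A(p,p')\Def\int_{p'}^p|U(x)-U(p')|\psi(x)\,dx$. After shifting time by $-h$ in the second term of $\Gamma$, we find $\Gamma(h)=\av{\partial_h\{A(\xi^h,\xi)+A(\xi^{-h},\xi)\}}$. Integrating and shifting back gives
\begin{equation}\label{E:KHM}
\int_0^h\Gamma(\tau)\,d\tau=\av{A(\xi^h,\xi)+A(\xi,\xi^h)} .
\end{equation}
For $x'<x$ in the support of $\psi$, we have $V'(x')-V'(x)\ge c\beta(x-x')\ge c\beta\{F(x)-F(x')\}$. Therefore, for $p'<p$,
\[
A(p,p')+A(p',p)=\iint_{p'<x'<x<p}\{V'(x')-V'(x)\}\psi(x)\psi(x')\,dx\,dx'\ge\frac{c\beta}6|F(p)-F(p')|^3 .
\]
The first and last expressions are symmetric in $p$ and $p'$. The proposition now follows from \eqref{E:Gamma} and \eqref{E:KHM}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(a)]
First let $\delta=0$. Then \eqref{E:balance} gives $\norm q=0$ and $\av{d\mu}=0$. The function $m$ is nonnegative and analytic, with $m(0+)=\infty$ and $m(\infty)=\alpha/2$. For each $\tau>0$, its integrals over intervals of length at least $\tau$ are therefore bounded away from zero. Since $d$ is bounded, $d^2\le\tau^2+C'd\mu$ for some $C'=C'(\tau,\alpha,\beta)$. Hence $\norm d=0$, and $\cI=\norm{q-\alpha d}=0$.

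Let $\delta_0\Def\min\{1/200,\alpha_0/8,K^{-2}\}$. If $\delta>\delta_0$, the assertion follows from $\cI\le2$, $\beta\le C$ and $\delta<1$.

Finally let $0<\delta\le\delta_0$. Taking $r=K\eps$ in \eqref{E:persist} gives
\begin{equation}\label{E:first}
\cI\le2K^2\eps^2 .
\end{equation}
Now take $r$ as in Proposition \ref{P:cubic}, so that $r\ge c\beta$. If $r<K\eps$, then $\beta\le C\eps$, and \eqref{E:first} gives $\beta\cI\le C\eps^3$. If $r\ge K\eps$, then \eqref{E:persist}, H\"older's inequality and Proposition \ref{P:cubic} give
\[
\beta(h_*\cI/2)^3\le C\eps h_*\cI^2,
\]
and again $\beta\cI\le C\eps^3$. With \eqref{E:first}, we conclude that $(\beta+\eps)\cI\le C\eps^3$.
\end{proof}

\subsection{Traveling Waves and the Lower Bound}
To match the upper bound we need waves whose amplitude is bounded below uniformly, in the appropriate scale, as $\delta$ and $\beta$ tend to zero.

\begin{proof}[Proof of Theorem \ref{T:main}(b)]
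We will choose $M\ge1$ large, then $\nu\in(0,1/M]$ small, and then $\theta_0>0$ so that $M\theta_0^2$ is small. All three depend only on $\alpha_0$. The constants $c$, $C$, $p_0$ and those in $O(\cdot)$ do not depend on these choices.

\emph{Step 1: scales.} Let $N$ be the least positive integer with $\theta\Def2\pi/N\le\min\{\theta_0,\eps/\sqrt M\}$. Since $\eps<1$,
\begin{equation}\label{E:theta}
\theta\ge\tfrac12\min\{\theta_0,M^{-1/2}\}\,\eps .
\end{equation}
We have $m(x_c)=-\delta\le-M\theta^2$ and $m(\infty)=\alpha/2$. So there is an interval $[x_-,x_+]\subset[x_c,\infty)$ on which $|m|\le M\theta^2$, with $m(x_\pm)=\pm M\theta^2$. For parameters $(b,\bar x)\in[\frac12,\frac32]\times[x_-,x_+]$, put
\[
k\Def V'(\bar x),\quad k_1\Def W'(\bar x)=\frac\alpha2-m(\bar x),\quad \gamma\Def\frac{k^2}{2\alpha}-\frac k{12},\quad s\Def k-b\gamma\theta^2,\quad \rho\Def\frac{\nu\theta^2}{\beta+\eps}.
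\]
Then $\alpha/4\le k_1\le k\le1$ and $\gamma\ge k/24$, so $\gamma,s\in[c,C]$. Also $\rho\le\nu\eps$. By \eqref{E:geometry}, $\ell(\bar x)\le C\eps$. Since $V''(x_c)=-2\beta/x_c^3$, it follows that
\begin{equation}\label{E:curvature}
|V''(\bar x)|+|W''(\bar x)|\le C(\beta+\eps).
\end{equation}

We work in the Banach algebra of real $2\pi$-periodic functions with norm $|u|_*\Def\sum_j|\hat u_j|$. For $f\in\{V,W\}$, let
\[
\cN_f(u)\Def\rho^{-1}\{f(\bar x+\rho u)-f(\bar x)\}-f'(\bar x)u .
\]
Both $V$ and $W$ are analytic and bounded by $C$ on the complex disc of radius $1$ about $\bar x$. By their Taylor series and \eqref{E:curvature}, the norm and the Lipschitz constant of $\cN_f$ on $\{|u|_*\le3\}$ are at most
\begin{equation}\label{E:nonlinear}
C\rho(\beta+\eps+\rho)\le C\nu\theta^2 .
\end{equation}

\emph{Step 2: the wave equation.} We seek
\[
\xi_n(t)=S(s\theta t-n\theta),\quad y_n(t)=Y(s\theta t-n\theta),\qquad S=\bar x+\rho u,\quad u=2\cos(\cdot)+z,
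\]
where $\hat z_j=0$ for $|j|\le1$. Given $S$, let $w$ be the periodic solution of $s\theta w'=\alpha\{W(S)-w\}$, and set $Y\Def w-\beta/S$. By \eqref{E:wg}, it remains to solve
\begin{equation}\label{E:wave}
s\theta S'=Y(\cdot+\theta)-Y .
\end{equation}
Define
\[
E(p)\Def\frac{e^{ip}-1}{ip},\qquad D(p)\Def\frac{isp}{\alpha+isp},\qquad \Delta(p)\Def s-E(p)\{k-k_1D(p)\}.
\]
Each of these is conjugated when $p$ changes sign. Since $\hat Y_j=\widehat{V(S)}_j-D(j\theta)\widehat{W(S)}_j$, equation \eqref{E:wave} is equivalent to
\begin{equation}\label{E:modes}
\Delta(j\theta)\hat u_j=E(j\theta)\big\{\widehat{\cN_V(u)}_j-D(j\theta)\widehat{\cN_W(u)}_j\big\},\qquad j\ne0 .
\end{equation}

\emph{Step 3: the symbol.} For $|p|\le1$, Taylor expansion gives
\[
\re\Delta=s-k+\Big(\frac k6-\frac{k_1s}{2\alpha}+\frac{k_1s^2}{\alpha^2}\Big)p^2+O(p^4),\qquad \im\Delta=\Big(\frac{k_1s}\alpha-\frac k2\Big)p+O(|p|^3).
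\]
Substituting $k_1$ and $s$, we obtain for $\theta\le|p|\le1$
\begin{equation}\label{E:symbol}
\re\Delta=\gamma(p^2-b\theta^2)+O(M\theta^2p^2+p^4),\qquad \im\Delta=-\frac{k\,m(\bar x)}\alpha\,p+O(|p|^3).
\end{equation}
Hence there is $p_0\in(0,1]$ such that $\re\Delta\ge\gamma p^2/2$ and $|\im\Delta|\le CM|p|^3$ for $2\theta\le|p|\le p_0$.

For $|p|\ge p_0$, put $\omega=sp$. With $P$ and $Q$ from \eqref{E:PQ}, we have $ip(\alpha+i\omega)\Delta(p)=Q(\omega)-e^{ip}P(\omega)$. Since $M\theta_0^2$ is small,
\[
|\Delta(p)|\ge\frac{\omega^2\{\omega^2+2\alpha m(\bar x)\}}{(|P|+|Q|)\,|p|\,|\alpha+i\omega|}\ge c .
\]
Moreover $|E|\le1$ and $|\im E|+|D|\le C\min\{1,|p|\}$. Combining the two ranges, for all $|p|\ge2\theta$,
\begin{equation}\label{E:multipliers}
\Big|\frac E\Delta\Big|\le\frac C{\theta^2},\qquad \Big|\frac{ED}\Delta\Big|\le\frac C\theta,\qquad \Big|\im\frac E\Delta\Big|\le\frac{CM}\theta .
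\end{equation}

\emph{Step 4: the modes $|j|\ge2$.} Dividing these equations of \eqref{E:modes} by $\Delta(j\theta)$ gives a fixed point problem for $z$. By \eqref{E:nonlinear} and \eqref{E:multipliers}, the map has norm and Lipschitz constant at most $C\nu$ on $\{|z|_*\le1\}$. For small $\nu$ it has a unique fixed point there. For each $z$ the map is continuous in $(b,\bar x)$, by dominated convergence of the Fourier series. Hence so is the fixed point.

Let $z^{\rm o}$ be the odd part of $z$, so that $|z^{\rm o}|_*=\sum_j|\im\hat z_j|$. The map $\cN_V$ commutes with reflection. Its Lipschitz bound therefore shows that the odd part of $\cN_V(u)$ has norm at most $C\nu\theta^2|z^{\rm o}|_*$. Taking imaginary parts in the fixed point equation and using \eqref{E:multipliers}, we get
\[
|z^{\rm o}|_*\le C\nu|z^{\rm o}|_*+CM\nu\theta .
\]
Since $\nu$ is small and $M\nu\le1$, this gives $|z^{\rm o}|_*\le C\theta$.

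\emph{Step 5: the modes $j=\pm1$.} These two equations are conjugate, and $\hat u_1=1$. Since $E(\theta)=1+O(\theta)$ and $D(\theta)=O(\theta)$, the right side of \eqref{E:modes} for $j=1$ equals $\widehat{\cN_V(u)}_1+O(\nu\theta^3)$. Its real part is $O(\nu\theta^2)$, and by Step 4 its imaginary part is $O(\theta^3)$. By \eqref{E:symbol}, the real and imaginary parts of the equation become, after division by $\theta^2$ and $-\theta^3$,
\[
\gamma(1-b)+O(M\theta^2+\nu)=0,\qquad \frac k\alpha\,\frac{m(\bar x)}{\theta^2}+O(1)=0 .
\]
Both left sides are continuous in $(b,\bar x)$. Because $k/\alpha\ge1/4$, for large $M$ the second is negative at $\bar x=x_-$ and positive at $\bar x=x_+$. For small $\nu$ and $\theta_0$, the first is positive at $b=1/2$ and negative at $b=3/2$. By the Poincar\'e--Miranda theorem, two continuous functions with these signs on the sides of a rectangle have a common zero. This solves \eqref{E:modes} for all $j\neq0$.

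\emph{Step 6: conclusion.} The functions $S$ and $Y$ are continuous, so \eqref{E:wave} shows that $S$, and then $Y$, is $C^1$. Also $S\ge2-3\nu\ge1$. Evaluating \eqref{E:model} at the extrema of $Y$ gives
\[
1/100<V(1)\le Y\le V(\max S)<V_\infty .
\]
As $N\theta=2\pi$, we have a time-periodic ring solution which is also an open-road solution. Its relative velocity is $s\theta S'$, so Parseval's identity gives
\[
\cI\ge\sqrt2\,s\theta\rho\ge\frac{c\nu\theta^3}{\beta+\eps}.
\]
The bounds on $\cI$ and $N$ now follow from \eqref{E:theta}.
\end{proof}

\section{Conclusions and Future Works}
For the OVFL model \eqref{E:model}, linear string stability at all spacings is exactly the condition for global convergence on all rings. When it fails by $\delta$, and $\alpha$ is bounded away from zero, the worst intensity of sustained oscillations is of order $\delta^{3/2}/(\beta+\sqrt\delta)$. The upper bound is independent of the number of vehicles and of how close to collision they start.

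The intensity compares neighboring vehicles. It does not bound the variance of the velocity over a very long ring, and a sharp bound on that variance remains open. We also do not prove that the waves of Theorem \ref{T:main}(b) are stable, or that typical solutions at an unstable density attain the worst-case order. Finally, it would be useful to know whether \eqref{E:identity} has a counterpart for models with reaction delay.

\end{document}
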